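# The Minimax Regret of Decentralized Learning in Zero-Sum Linear Mixture Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-player zero-sum Markov games whose transition kernel is a linear mixture of dimension $d$. The learner controls one player for $K$ episodes of length $H$ and competes with the Nash value against an arbitrary opponent. If the opponent's actions are observed, the centralized rate $\tilde O(dH\sqrt T)$, where $T=KH$, remains attainable. If they are hidden, $\sqrt K$ regret is impossible: the minimax regret is $K^{d/(d+1)}$, up to factors polynomial in $d$, $H$ and $\log K$. If the opponent acts through a scalar feature, the minimax regret is $K^{(d+2)/(d+4)+o(1)}$, and one hidden bit per episode already forces this rate. Both rates follow from an equivalence between the learning problem and the minimal distance problem of incidence geometry. To obtain the second rate, we solve that problem for points and hyperplanes in every dimension.

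## 1 Introduction

Zero-sum Markov games are the standard model of competitive reinforcement learning, and linear function approximation is the standard way to treat them on large state spaces. When one learner controls both players, the theory is sharp. Chen, Zhou and Gu (2022) introduced linear mixture Markov games and proved nearly matching regret bounds of order $dH\sqrt T$. Li et al. (2026) obtained the same rate for linear Markov games.

A player in an actual game does not control its opponent and often cannot see what the opponent does. Chen et al. left open whether their rate survives decentralization. They also proposed giving each player its own feature map. Tabular games suggest a positive answer, since $\sqrt K$ regret is achievable there even when the opponent's actions are hidden (Appel and Kosoy, 2025; Liu et al., 2026). We therefore ask:

*What is the minimax regret of a single player in a linear mixture Markov game?*

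The answer depends on what the player sees. It also depends on the dimension $m$ of the opponent's feature, which we define in Section 3. Our contributions are as follows.

- **Hidden actions.** Over all linear mixture games, the minimax regret has order $K^{d/(d+1)}$. This is the rate of a Lipschitz bandit in dimension $d-1$, although the model is parametric. Even with two actions per player, regret can be linear for $2^{\Omega(\min\{d,H\})}$ episodes.
- **An exact characterization.** For every $d$ and $m$, the minimax exponent is $(\alpha+1)/(\alpha+2)$. Here $\alpha$ measures how many points of $\mathbb R^{d-1}$ can each carry a flat of codimension $m$ that avoids all the other points.
- **Scalar opponents.** We prove that $\alpha=d/2$ when $m=1$. The minimax regret is then $K^{(d+2)/(d+4)+o(1)}$, for example $K^{5/7+o(1)}$ when $d=3$.
- **Observed actions.** We obtain the regret bound of Chen et al. against an arbitrary opponent. The slower rates are therefore caused by hiding the actions, and not by adversarial play.

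**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_U$ for the orthogonal projection onto a subspace $U$. The notation $\tilde O$ hides logarithmic factors. A term $o(1)$ in an exponent tends to zero with the dimension and horizon fixed.

## 2 Related Work

**Markov games with linear structure.** Xie et al. (2020) studied linear Markov games, both in self-play and against an opponent whose actions are observed. Chen et al. (2022) built on value-targeted regression (Ayoub et al., 2020; Zhou et al., 2021), which needs both actions to form its features. Cui et al. (2023) and Wang et al. (2023) use per-player features, but all players must follow the prescribed algorithm.

**Hidden opponents.** Tian et al. (2021) proved $K^{2/3}$ regret for tabular games with hidden actions. Appel and Kosoy (2025) and Liu et al. (2026) improved this to $\sqrt K$, with polynomial dependence on the number of states. Kosoy (2024) studied related bandit problems in which an adversary selects an outcome distribution subject to unknown linear constraints. Her bounds involve conditioning parameters as well as the dimension.

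**The minimal distance problem.** Suppose $N$ points in the unit square each carry a line that stays at distance $\varepsilon$ from the other points. In their work on Heilbronn's triangle problem, Cohen, Pohoata and Zakharov (2025) proved that $N\le\varepsilon^{-3/2-o(1)}$. Our geometric upper bound follows their scheme of rescaling, branching functions, stable directions and the high–low method (Guth et al., 2019). We give a self-contained argument for hyperplanes in every dimension, and we know of no earlier proof beyond the plane.

The matching construction uses traces in totally real fields. To our knowledge it is due to Pohoata (2026) in the plane, following Hunter et al. (2026). Its extension to higher dimension is immediate.

## 3 Preliminaries

**Two-player Markov games.** A game has a countable state space $\mathcal S$, finite action sets $\mathcal A_{\max}$ and $\mathcal A_{\min}$, known rewards $r_h(s,a,b)\in[0,1]$, and kernels $\mathbb P_h(\cdot|s,a,b)$ for $h\in[H]$. We write $[\mathbb PV](s,a,b)$ and $[\mathbb VV](s,a,b)$ for the mean and variance of $V$ at the next state. A distribution in place of an action denotes averaging. The Nash value is $V_h^*$.

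**Learning objective.** The learner is the max-player. Episode $k$ starts at an arbitrary state $s_1^k$, after which the learner selects a policy. The opponent may know the model, the history and this policy, but it chooses $b_h^k$ without seeing $a_h^k$. The regret is
$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\Big[V_1^*(s_1^k)-\sum_{h=1}^Hr_h(s_h^k,a_h^k,b_h^k)\Big].$$
With *hidden actions*, the learner sees the states, its own actions and the rewards. With *observed actions*, it also sees $b_h^k$.

**Linear mixture games.** The learner knows a map $\phi(s'|s,a,b)\in\mathbb R^d$ such that $\|\sum_{s'}\phi(s'|s,a,b)V(s')\|\le1$ whenever $|V|\le1$. Let $\mathbb P_\theta=\langle\phi,\theta\rangle$ and
$$\Theta=\{\theta:\ \|\theta\|\le B,\ \mathbb P_\theta\text{ is a transition kernel}\}.$$
We assume $\mathbb P_h=\mathbb P_{\theta_h^*}$ for unknown $\theta_h^*\in\Theta$. The set $\Theta$ is compact and convex. Since probabilities sum to one, its dimension is at most $n:=d-1$.

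**Definition 1.** A game has *opponent dimension* at most $m$ if the following holds for every state $s$, mixed action $\pi$ of the learner and bounded $V$. The affine functions $\theta\mapsto[\mathbb P_\theta V](s,\pi,b)$ on $\Theta$, indexed by $b\in\mathcal A_{\min}$, span a space of dimension at most $m$ modulo constants.

Every game has opponent dimension at most $\min\{n,|\mathcal A_{\min}|\}$. The main example is a game with a separate feature map for each player:
$$\mathbb P_{(1,\vartheta)}(s'|s,a,b)=\mathbb P^0(s'|s,a,b)+\sum_{l=1}^m\psi_l(s,b)\,\langle\phi_l(s'|s,a),\vartheta\rangle .$$
Here $\mathbb P^0$ is any known kernel and $\sum_{s'}\phi_l(s'|s,a)=0$.

Let $\mathcal R_{d,m,H}(K)$ be the minimax regret with hidden actions over games of dimension $d$, opponent dimension at most $m$ and horizon $H$. The numbers of states and actions are unrestricted, and $B\ge3$ is arbitrary. Taking $m=n$ gives the whole class of Chen et al.

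**Definition 2.** Let $p_1,\dots,p_N$ be points in the unit ball of $\mathbb R^n$, and let $U_1,\dots,U_N$ be subspaces of dimension at most $m$. They form an *$\varepsilon$-isolated configuration* if
$$\|\Pi_{U_i}(p_j-p_i)\|\ge\varepsilon\qquad\text{for all }i\ne j.$$
Equivalently, the flat $p_i+U_i^\perp$ is $\varepsilon$-far from every other point. Let $N_{n,m}(\varepsilon)$ be the largest possible $N$, and set
$$\alpha_{n,m}=\limsup_{\varepsilon\to0}\frac{\log N_{n,m}(\varepsilon)}{\log(1/\varepsilon)}.$$

## 4 Algorithm

If $\Theta$ is a single point, there is nothing to learn. Otherwise, John's theorem gives affine coordinates in which $\Theta$ lies in the unit ball of $\mathbb R^n$ and contains a ball of radius $1/n$ in its affine hull. We use these coordinates in the algorithm and its analysis. For $V:\mathcal S\to[0,H]$, the gradient within the affine hull then satisfies
$$\|\nabla_\theta[\mathbb P_\theta V](s,\pi,b)\|\le dH.\tag{1}$$

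Let $\Theta_0\subseteq\Theta$ be an $\varepsilon$-net with at most $(3/\varepsilon)^n$ points, and let $\mathcal M=\Theta_0^H$. Each model $\theta\in\mathcal M$ has Nash values $V_h^\theta$ and a maximin Markov policy $\pi^\theta$. Define
$$U_h(\theta,s)=\mathrm{span}\big\{\nabla_{\vartheta}[\mathbb P_\vartheta V^\theta_{h+1}](s,\pi_h^\theta(s),b):\ b\in\mathcal A_{\min}\big\}.$$
This subspace has dimension at most $m$. We say that $\theta'$ *agrees with $\theta$ at $(h,s)$* if $\|\Pi_{U_h(\theta,s)}(\theta'_h-\theta_h)\|<\varepsilon$.

**Algorithm 1.** The inputs are $\varepsilon$ and $\gamma\in(0,1]$. Set $\eta=\gamma/(3H^2)$, and let $q^1$ be uniform on $\mathcal M$. For $k=1,\dots,K$:

1. Receive $s_1^k$, draw $\theta^k\sim q^k$, and play $\pi^{\theta^k}$. Let $r_h^k$ be the observed rewards.
2. For each $h$, compute the residual
$$Y_h^k=V_h^{\theta^k}(s_h^k)-r_h^k-V_{h+1}^{\theta^k}(s_{h+1}^k)-2dH\varepsilon .$$
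3. Let $E_h^k$ be the set of models that agree with $\theta^k$ at $(h,s_h^k)$, and let $w_h^k=q^k(E_h^k)$.
4. Set $q^{k+1}(\theta)\propto q^k(\theta)e^{G_k(\theta)}$, where
$$G_k(\theta)=\eta V_1^\theta(s_1^k)-\eta\sum_{h=1}^H\frac{\mathbf 1\{\theta\in E_h^k\}\,Y_h^k}{w_h^k+\gamma}.$$

The algorithm combines three ingredients.

**Testing guarantees.** Without $b_h^k$, the learner cannot form a regression feature. However, a model promises a value against every action of the opponent. The residual tests this promise using only observed quantities.

**Sharing tests.** Models that agree at a state make nearly the same promise there, so one residual tests all of them. The weights in step 4 are those of bandits with feedback graphs (Kocák et al., 2014; Alon et al., 2017). Independent sets of our graph are isolated configurations. Agreement involves one step at a time, so the relevant dimension is $n$ rather than $nH$.

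**Optimism.** The first term of $G_k$ favors models with high value, as in feel-good Thompson sampling (Zhang, 2022).

## 5 Main Results

Throughout, $d\ge2$, $n=d-1$, $1\le m\le n$ and $H\ge3$. We first show that isolated configurations determine the regret.

**Theorem 3.** Let $\varepsilon\in[1/K,1]$ and $N=N_{n,m}(\varepsilon)$. Then
$$\frac{H-2}{32}\min\Big\{\frac{\varepsilon K}{m},\sqrt{NK}\Big\}\ \le\ \mathcal R_{d,m,H}(K)\ \le\ 3dH^2\varepsilon K+12H^{5/2}\sqrt{dNK}\log(3K).$$
Consequently,
$$\limsup_{K\to\infty}\frac{\log\mathcal R_{d,m,H}(K)}{\log K}=\frac{\alpha_{n,m}+1}{\alpha_{n,m}+2}.$$
Algorithm 1 attains the upper bound. The lower bound holds for turn-based games in which the opponent has $m+1$ actions, moves once per episode, and follows a fixed Markov policy.

Next we count isolated configurations.

**Theorem 4.** For every $n\ge1$,
$$N_{n,1}(\varepsilon)=\varepsilon^{-(n+1)/2+o(1)}.$$
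Moreover, $\varepsilon^{-(n+m)/2+o(1)}\le N_{n,m}(\varepsilon)\le(3/\varepsilon)^n$ and $N_{n,n}(\varepsilon)\ge\varepsilon^{-n}$ for $\varepsilon\le1$.

Together, these results give the minimax rates.

**Theorem 5 (Hidden actions).**

(a) Over all linear mixture games,
$$\frac{H-2}{32d}\,K^{\frac d{d+1}}\ \le\ \mathcal R_{d,n,H}(K)\ \le\ 21\,dH^{5/2}K^{\frac d{d+1}}\log(3K).$$

(b) Over games with opponent dimension one,
$$\mathcal R_{d,1,H}(K)=K^{\frac{d+2}{d+4}+o(1)}.$$

(c) Suppose $\ell=\lfloor\min\{n/16,\,H/2-1\}\rfloor\ge1$ and $K\le2^\ell$. Then every algorithm has regret at least $HK/128$ on some game with $|\mathcal A_{\max}|=|\mathcal A_{\min}|=2$.

**Theorem 6 (Observed actions).** With observed actions, there is an algorithm whose regret against every opponent is
$$\tilde O\big(\sqrt{d^2H^2+dH^3}\sqrt T+d^2H^3+d^3H^2\big).$$

**Remark 7.** When $d\ge H$ and $T\ge d^4H^2$, the bound in Theorem 6 is $\tilde O(dH\sqrt T)$. This matches the lower bound of Chen et al., which uses a dummy opponent and so applies to our regret. In the hard games for Theorem 5(b) and (c), revealing one bit per episode restores the bound of Theorem 6.

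**Remark 8.** The hard games for parts (a) and (b) have a number of states that grows with $K$. Theorem 5 is therefore consistent with the tabular $\sqrt K$ bounds. It shows that their dependence on the size of the game cannot be replaced by any function of $d$ and $H$.

## 6 Conclusions and Future Work

We determined the minimax exponent of decentralized learning in linear mixture Markov games. It is $1/2$ with observed actions, $d/(d+1)$ with hidden actions, and $(d+2)/(d+4)$ with a hidden scalar opponent.

Several questions remain. For $1<m<d-1$, Theorem 3 reduces the exponent to $\alpha_{n,m}$, which we only bound. The first such case concerns points and lines in $\mathbb R^3$, where Maldague, Wang and Zakharov (2025) proved $\alpha_{3,2}<3$. We have not optimized the dependence on $d$ and $H$ for hidden actions. Finally, Algorithm 1 enumerates a net and is not computationally efficient.

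## References

- Alon, Cesa-Bianchi, Gentile, Mannor, Mansour, Shamir (2017). Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*
- Appel, Kosoy (2025). Regret bounds for robust online decision making. *COLT*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Ayoub, Jia, Szepesvári, Wang, Yang (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Chen, Zhou, Gu (2022). Almost optimal algorithms for two-player zero-sum linear mixture Markov games. *ALT*.
- Cohen, Pohoata, Zakharov (2025). Lower bounds for incidences. *Invent. Math.*
- Cui, Zhang, Du (2023). Breaking the curse of multiagents in a large state space. arXiv:2302.03673.
- Dong, Yang, Ma (2021). Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*.
- Guth, Solomon, Wang (2019). Incidence estimates for well spaced tubes. *GAFA*.
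- Hunter, Pohoata, Verstraëte, Zhang (2026). Large point-line matchings and small Nikodym sets. Preprint.
- Kocák, Neu, Valko, Munos (2014). Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*.
- Kosoy (2024). Imprecise multi-armed bandits. Preprint.
- Li, Di, Zhao, Gu (2026). Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
- Liu, Luo, Ratliff, Zhang (2026). Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649.
- Maldague, Wang, Zakharov (2025). Heilbronn's triangle problem in three dimensions. Preprint.
- Pohoata (2026). The sharp exponent for the minimal distance problem. Preprint.
- Tian, Wang, Yu, Sra (2021). Online learning in unknown Markov games. *ICML*.
- Wang, Liu, Bai, Jin (2023). Breaking the curse of multiagency. arXiv:2302.06606.
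- Xie, Chen, Wang, Yang (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.
- Zhang (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*
- Zhou, Gu, Szepesvári (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## Appendix A. Proof of Results in Section 5

We use three lemmas, which are proved in Appendix B.

### A.1 Proof of Theorem 3

**Lemma 9.** If $1/\gamma$ is an integer, then for all $k$ and $h$,
$$\mathbb E\big[1/(w_h^k+\gamma)\big]\le\bar N:=N\,(1+\log(1/\gamma)).$$

**Upper bound.** We may assume $\varepsilon\le1/(2d)$, $N\le K$ and $NK\ge dH$, since otherwise the bound exceeds $HK$. Then $|Y_h^k|\le2H$ and $|G_k|\le3H^2\eta/\gamma=1$.

Choose $\theta^\circ\in\mathcal M$ with $\|\theta_h^\circ-\theta_h^*\|\le\varepsilon$ for all $h$. Since $e^x\le1+x+x^2$ for $x\le1$, the potential argument for exponential weights gives
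$$\sum_kG_k(\theta^\circ)\le\log|\mathcal M|+\sum_k\mathbb E_{\theta\sim q^k}\big[G_k(\theta)+G_k(\theta)^2\big].\tag{2}$$

We first bound the left side from below. By (1) and backward induction, $V_1^{\theta^\circ}\ge V_1^*-dH^2\varepsilon$.

Suppose $\theta^\circ\in E_h^k$, and abbreviate $s=s_h^k$ and $\pi=\pi_h^{\theta^k}(s)$. The projection of $\theta_h^*-\theta_h^k$ onto $U_h(\theta^k,s)$ has norm at most $2\varepsilon$. By (1) and the maximin property of $\pi$, every $b$ satisfies
$$r_h(s,\pi,b)+[\mathbb P_hV_{h+1}^{\theta^k}](s,\pi,b)\ge V_h^{\theta^k}(s)-2dH\varepsilon.$$
Thus $Y_h^k$ has nonpositive conditional mean whenever $\theta^\circ\in E_h^k$. Both $E_h^k$ and $w_h^k$ are determined before the actions at step $h$. Hence
$$\mathbb E\,G_k(\theta^\circ)\ge\eta\big(\mathbb EV_1^*(s_1^k)-dH^2\varepsilon\big).$$

For the right side of (2), the residuals telescope:
$$\sum_hY_h^k=V_1^{\theta^k}(s_1^k)-\sum_hr_h^k-2dH^2\varepsilon.$$
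Write $w/(w+\gamma)=1-\gamma/(w+\gamma)$. Since $\theta^k\sim q^k$, Lemma 9 gives
$$\mathbb E\,\mathbb E_{q^k}G_k\le\eta\Big(\mathbb E\sum_hr_h^k+2dH^2\varepsilon+2H^2\gamma\bar N\Big).$$
By Cauchy–Schwarz,
$$\mathbb E\,\mathbb E_{q^k}G_k^2\le2\eta^2H^2+8\eta^2H^3\sum_h\mathbb E\frac{w_h^k}{(w_h^k+\gamma)^2}\le10\eta^2H^4\bar N.$$

Substituting these bounds into (2) and dividing by $\eta$ yields
$$\mathrm{Regret}(K)\le3dH^2\varepsilon K+3H^2\log|\mathcal M|/\gamma+6H^2\gamma\bar NK.$$
Now use $\log|\mathcal M|\le dH\log(3K)$ and take $1/\gamma=\lceil\sqrt{NK/(dH)}\,\rceil\le K$. This proves the upper bound.

**Lower bound.** Take an $\varepsilon$-isolated configuration of size $N\ge2$, and enlarge each $U_i$ to dimension $m$. Let $u_{i,0},\dots,u_{i,m}$ be the unit vertices of a regular simplex in $U_i$. They sum to zero, and $\max_b\langle u_{i,b},v\rangle\ge\|\Pi_{U_i}v\|/m$ for every $v$.

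At step 1 the learner picks $i\in[N]$ and moves to state $i$. At step 2 the opponent picks $b$. The game then moves to a winning state with probability
$$\tfrac12-\tfrac18\langle u_{i,b},\vartheta-p_i\rangle,\qquad\|\vartheta\|\le1,$$
and to a losing state otherwise. Both states are absorbing. The reward is one in the winning state and zero elsewhere. With parameter $2(1,\vartheta)$, this is a $3$-bounded linear mixture game of dimension $d$ and opponent dimension at most $m$.

Set $\Delta=\frac18\min\{\varepsilon/m,\sqrt{N/K}\}$, and suppose $\vartheta=p_j$. At state $j$, every $b$ gives winning probability $1/2$, so $V_1^*\ge(H-2)/2$. At a state $i\ne j$, uniform play gives $1/2$, while some $b$ gives at most $1/2-\Delta$. The opponent can therefore fix a mixture that gives exactly $1/2-\Delta$.

The learner now faces a Bernoulli bandit with best arm $j$, and we conclude as in Auer et al. (2002). Let $K_j$ count the pulls of arm $j$, and let $\mathbb E_0$ refer to the bandit in which every mean is $1/2-\Delta$. Each pull of $j$ contributes at most $4\Delta^2$ to the relative entropy. Pinsker's inequality gives
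$$\mathbb E_jK_j\le\mathbb E_0K_j+K\Delta\sqrt{2\mathbb E_0K_j}.$$
The average over $j$ is at most $K/N+K\Delta\sqrt{2K/N}\le3K/4$. Some $j$ therefore has regret at least $(H-2)\Delta K/4$.

**The exponent.** Write $\alpha=\alpha_{n,m}$. In the upper bound, take $\varepsilon=K^{-1/(\alpha+2)}$. In the lower bound, take $K=\lceil\varepsilon^{-(\alpha+2)}\rceil$ along a sequence of $\varepsilon$ attaining the limit superior. ∎

### A.2 Proof of Theorem 4: constructions

The points of an isolated configuration are $\varepsilon$-separated, and for $m=n$ this is the only requirement. Volume comparison gives $N_{n,m}\le(3/\varepsilon)^n$ and $N_{n,n}\ge\varepsilon^{-n}$. This settles $n=1$, so assume $n\ge2$.

A *flag* is a triple $\omega=(x,y,\xi)\in\mathbb R^{n-1}\times\mathbb R\times\mathbb R^{n-1}$. Its *point* is $(x,y)$. Its *plane* is $(\xi,z)$, where $z=y-\xi\cdot x$. Define
$$D(\omega,\omega')=y'-\xi\cdot x'-z=(y'-y)-\xi\cdot(x'-x)=(z'-z)+(\xi'-\xi)\cdot x'.\tag{3}$$
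A set of flags is *$\varepsilon$-free* if $|D(\omega,\omega')|\ge\varepsilon$ whenever $\omega\ne\omega'$.

An $\varepsilon$-isolated configuration with $m=1$ gives an $\varepsilon$-free set of at least $N/n$ flags in $[-1,1]^{2n-1}$. To see this, keep the unit normals whose largest coordinate in absolute value is in the most common position, and divide each by that coordinate. Conversely, an $\varepsilon$-free set in a fixed bounded box gives an $\Omega(\varepsilon)$-isolated configuration of the same size.

Fix a totally real algebraic integer $\beta$ of degree $q$. The numbers $2\cos(2\pi/p)$, with $p$ prime, show that $q$ can be arbitrarily large. Constants in this construction may depend on $\beta$ and $n$. Let
$$Z_M=\Big\{\sum_{l<q}c_l\beta^l:\ c_l\in\mathbb Z,\ |c_l|\le M\Big\}.$$
Traces of elements of $Z_{M^2}$ are integers of size $O(M^2)$. Hence some $W\subseteq Z_{M^2}$ of size $\Omega(M^{2q-2})$ has constant trace.

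Take the flags $(x,\|x\|^2+t,2x)$ with $x\in Z_M^{n-1}$ and $t\in W$. For two distinct flags,
$$D=\|x'-x\|^2+t'-t.$$
If $x\ne x'$, this number has positive trace. If $x=x'$, it equals $t'-t\ne0$. So $D$ is a nonzero algebraic integer whose conjugates are $O(M^2)$. Its field norm has absolute value at least one, and therefore $|D|=\Omega(M^{-2(q-1)})$.

Divide $x$ and $\xi$ by $M$, and divide $y$ by $M^2$. We obtain an $\Omega(M^{-2q})$-free set of $\Omega(M^{q(n+1)-2})$ flags in a bounded box. Thus $N_{n,1}(\varepsilon)=\Omega(\varepsilon^{-(n+1)/2+1/q})$ for arbitrarily large $q$.

For general $m$, write $n=n_1+\dots+n_m$ with each $n_l\ge1$. Take the product of such configurations in the spaces $\mathbb R^{n_l}$ and scale it by $m^{-1/2}$. This gives the exponent $\sum_l(n_l+1)/2=(n+m)/2$.

### A.3 Proof of Theorem 4: the upper bound for hyperplanes

**Lemma 10 (Uniformization).** Given $L$ partitions of a finite set $X$, let $\Lambda=(1+\log_2|X|)^L$. There is $X'\subseteq X$ with $|X'|\ge|X|/(2\Lambda)$ such that, in each partition, the nonempty cells of $X'$ have sizes within a factor $4L\Lambda$ of each other.

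**Lemma 11 (High–low estimate).** Let $\omega,\omega'$ be i.i.d. flags in a fixed bounded box, and let $w\in(0,1]$. Let $a(w)$ and $b(w)$ be the largest probabilities that the point and the plane, respectively, lie in a cube of side $w$. Suppose $\mu$ is smooth, is supported on $1/(2w)\le|\tau|\le2/w$, and satisfies $|\mu^{(l)}|\le Aw^l$ for $l=0,1,2$. Then
$$\Big|\mathbb E\int\mu(\tau)e^{\mathrm i\tau D(\omega,\omega')}d\tau\Big|=O\Big(A\sqrt{w^{-(n+1)}a(w)b(w)}\Big).$$

Suppose for contradiction that $\alpha=\alpha_{n,1}>(n+1)/2$. We will find a piece of an extremal configuration that has many incidences at a coarse scale. We will then show that they persist to the finest scale, where there are almost none.

**Parameters.** Put $\kappa=2\alpha-n-1>0$ and $\kappa'=\min\{1,\kappa/4\}$. Fix the following integers in order:

- $t_0$ with $\kappa'(t_0-1)\ge n+3$;
- $M$ with $M^2>(M'+1)nt_0^2$, where $M'=6nM/\kappa$;
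- $J$ so large that, whenever $i+j\le M+2M'$, the number $R=J-i-j$ satisfies
$$R\ge t_0+2,\qquad\kappa R\ge8n(i+j),\qquad(\alpha-1)J\ge n(i+j)+3.\tag{4}$$

Let $\varepsilon\to0$ along a sequence with $\varepsilon$-free sets $X\subseteq[-1,1]^{2n-1}$ of size $\varepsilon^{-\alpha+o(1)}$. Set $\delta=\varepsilon^{1/J}$. Constants in $O(\cdot)$ may depend on $n$ and $J$. We write $F\lesssim G$ for $F\le\delta^{-o(1)}G$, and $F\approx G$ if both directions hold.

**Step 1: cells and rescaling.** Let $[\cdot]_i$ round each coordinate down to $\delta^i\mathbb Z$. For $i,j\ge0$ with $i+j\le J$, let $\mathcal C_{i,j}$ partition the flags by the labels
$$[x]_{i'},\qquad[\xi]_{j'},\qquad\big[y-[\xi]_{j'}\cdot x\big]_{i'+j'}\qquad(0\le i'\le i,\ 0\le j'\le j).$$
These partitions become finer as $i$ or $j$ increases. Call two flags *$(i,j)$-close* if
$$x'-x=O(\delta^i),\qquad\xi'-\xi=O(\delta^j),\qquad D(\omega,\omega')=O(\delta^{i+j}).$$
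Flags in one cell of $\mathcal C_{i,j}$ are $(i,j)$-close. Conversely, the flags that are $(i,j)$-close to a given flag meet $O(1)$ cells. Both facts follow from the identity
$$(y'-\zeta\cdot x')-(y-\zeta\cdot x)=D(\omega,\omega')+(\xi-\zeta)\cdot(x'-x).$$

We rescale a cell containing a flag $(x_0,y_0,\xi_0)$ by
$$(x,y,\xi)\mapsto\Big(\frac{x-x_0}{\delta^i},\ \frac{y-y_0-\xi_0\cdot(x-x_0)}{\delta^{i+j}},\ \frac{\xi-\xi_0}{\delta^j}\Big).$$
The image lies in a bounded box, and $D$ is divided by $\delta^{i+j}$. By (3), two flags of the cell are $(i+t,j)$-close exactly when their rescaled points are within $O(\delta^t)$. They are $(i,j+t)$-close exactly when their rescaled planes are within $O(\delta^t)$.

**Step 2: branching functions.** Apply Lemma 10 to all the partitions $\mathcal C_{i,j}$ and to their refinements by $[\xi]_{j+t_0}$. We keep the name $X$ for the resulting set, which still has size $\approx\delta^{-\alpha J}$. From now on, a cell means a nonempty cell of $X$. Cells of any one partition have the same size up to $\approx$.

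After passing to a subsequence, there are numbers $f(i,j)$ and $\rho(i,j)$ with two properties. The partition $\mathcal C_{i,j}$ has $\approx\delta^{-f(i,j)}$ cells, and $[\xi]_{j+t_0}$ takes $\approx\delta^{-\rho(i,j)}$ values in each of them.

By Step 1, $f(0,0)=0$, and increasing either argument by one increases $f$ by an amount in $[0,n]$. A rescaled cell is $\delta^{J-i-j}$-free. By the definition of $\alpha$, it has $\lesssim\delta^{-\alpha(J-i-j)}$ flags. Therefore
$$f(i,j)\ge\alpha(i+j).\tag{5}$$
Also, $\rho(i,j)$ lies in $[0,nt_0]$ and is nonincreasing in $i$.

**Step 3: choosing a cell.** We claim that some $(i,j)$ with $i+j\le M+2M'$ satisfies
$$f(i+t,j+t)-f(i,j)\ge(n+1+\kappa/2)\,t\qquad\text{for }0\le2t\le J-i-j,\tag{6}$$
$$\rho(i,j)-\rho(i+t_0,j)\le1.\tag{7}$$

For $u\in[M]$, put $g_u(t)=f(u+t,t)-(n+1+\kappa/2)t$. Then $g_u(0)\le nM$, each increment of $g_u$ is at most $2n$, and (5) gives $g_u(t)\ge\kappa t/2$.

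For $l\in[M]$, let $t_{u,l}$ be the last $t$ with $g_u(t)\le nM+2nl$. Then $t_{u,l}\le M'$, and the pair $(u+t_{u,l},t_{u,l})$ satisfies (6). By (4), $g_u(t_{u,l}+1)$ is defined, so $g_u(t_{u,l})>nM+2n(l-1)$. The $M^2$ pairs obtained in this way are therefore distinct.

For fixed $j$, the differences in (7) are nonnegative, and their sum over $i$ is at most $nt_0^2$. Hence (7) fails for at most $(M'+1)nt_0^2<M^2$ of our pairs. This proves the claim.

Fix such a pair and a cell $Q$ of $\mathcal C_{i,j}$, and set $R=J-i-j$. We work in rescaled coordinates, where $Q$ is $\delta^R$-free. Let $\omega,\omega'$ be independent and uniform on $Q$.

For $0\le t\le R$, call the cells of $\mathcal C_{i+t,j}$ in $Q$ *point cells* of level $t$. Call the cells of $\mathcal C_{i,j+t}$ in $Q$ *plane cells* of level $t$. Their numbers are
$$P_t\approx\delta^{f(i,j)-f(i+t,j)},\qquad L_t\approx\delta^{f(i,j)-f(i,j+t)}.$$
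Steps 1 and 2 give $a(\delta^t)\lesssim1/P_t$ and $b(\delta^t)\lesssim1/L_t$.

Fix a nonnegative Schwartz function $\chi(v)=\int\hat\chi(\tau)e^{\mathrm i\tau v}d\tau$ with $\hat\chi$ supported in $[-1,1]$. We require $\chi\ge1$ on $[-C,C]$, where $C$ exceeds the constants in Steps 4 and 5. Define
$$I_t=\delta^{-t}\,\mathbb E\,\chi\big(\delta^{-t}D(\omega,\omega')\big),\qquad e_t=\frac{\delta^{-(n+1)t}}{P_tL_t}.$$

**Step 4: many incidences at level $t_0$.** Let $Z$ be the number of direction labels $[\xi]_{j+t_0}$ that occur in $Q$. Let $E$ be the number of pairs $(p,\zeta)$ in which $p$ is a point cell of level $t_0$ containing a flag with label $\zeta$. By (7), $E\gtrsim\delta ZP_{t_0}$.

Choose a representative point for each $p$ and a representative rescaled direction for each $\zeta$. Group the pairs by $\zeta$ and by the value of $y-\xi\cdot x$ at these representatives, rounded to $\delta^{t_0}\mathbb Z$. There are $O(Z\delta^{-t_0})$ groups. By Cauchy–Schwarz, there are $\gtrsim E^2\delta^{t_0}/Z$ triples $(p,p',\zeta)$ such that $(p,\zeta)$ and $(p',\zeta)$ share a group.

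For each triple, consider the event that $\omega\in p$, that $\omega$ has label $\zeta$, and that $\omega'\in p'$. It has probability $\approx1/(EP_{t_0})$, and it implies $D=O(\delta^{t_0})$. These events are disjoint, so
$$I_{t_0}\gtrsim\frac{E}{ZP_{t_0}}\gtrsim\delta.\tag{8}$$

**Step 5: bounding $e_t$.** We show that
$$e_t\lesssim\delta^{\kappa t/2}(1+I_t)\qquad\text{for }0\le t\le R.\tag{9}$$

Suppose first that $t>R/2$. By (4), (5) and $f(i,j)\le n(i+j)$, the exponent of $P_tL_t$ in base $1/\delta$ is at least
$$2\alpha t-2n(i+j)\ge(n+1+\kappa/2)t.$$
This gives (9).

Now suppose $t\le R/2$. Call a point cell and a plane cell of level $t$ *linked* if they share a flag $\omega_0$. Split their intersection by the value of $D(\omega_0,\cdot)$ into $O(\delta^{-t})$ intervals of length $\delta^{2t}$. We have
$$D(\omega_1,\omega_2)=D(\omega_0,\omega_2)-D(\omega_0,\omega_1)-(\xi_1-\xi_0)\cdot(x_2-x_1).$$
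So flags in the same piece are $(i+t,j+t)$-close, and the intersection meets $O(\delta^{-t})$ cells of $\mathcal C_{i+t,j+t}$. By (6), there are $\gtrsim\delta^{-(n+\kappa/2)t}$ linked pairs.

If $\omega$ lies in the plane cell of a linked pair and $\omega'$ lies in its point cell, then $D(\omega,\omega')=O(\delta^t)$. This event has probability $\approx1/(P_tL_t)$. Summing over linked pairs gives $I_t\gtrsim\delta^{-\kappa t/2}e_t$, which proves (9).

**Step 6: two uses of the high–low estimate.** We have
$$I_t=\mathbb E\int\hat\chi(\delta^t\tau)e^{\mathrm i\tau D}d\tau.$$
Use a smooth dyadic partition of unity in $\tau$. It has one low piece on $|\tau|\le2$, and pieces on $1/(2w)\le|\tau|\le2/w$ for $w=1/2,1/4,\dots$. For $t\le R+1$, only $O(\log(1/\delta))$ pieces contribute.

Each contributing $w$ lies in $[\delta^{s+1}/2,\delta^s]$ for some integer $0\le s\le R$. By Lemma 11, the contribution of that piece is
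$$\lesssim A\,\delta^{-(n+1)/2}\sqrt{e_s}.\tag{10}$$

First apply this to each $I_t$. Here $A=O(1)$, and the low piece contributes $O(1)$. With $I^*=1+\max_{t\le R}I_t$, inequalities (9) and (10) give $I^*\lesssim\delta^{-(n+1)/2}\sqrt{I^*}$. Thus $I^*\lesssim\delta^{-(n+1)}$, and (9) becomes
$$e_s\lesssim\delta^{\kappa s/2-(n+1)}.$$

Next apply it to $I_{t_0}-I_{R+1}$, whose multiplier is $\hat\chi(\delta^{t_0}\tau)-\hat\chi(\delta^{R+1}\tau)$. This multiplier vanishes at zero. Hence we may take $A=O(\min\{1,\delta^{t_0}/w\})$, and the low piece contributes $O(\delta^{t_0})$. The exponent of $\delta$ in (10) is now at least
$$\max\{0,t_0-s-1\}+\frac{\kappa s}4-(n+1)\ \ge\ \kappa'(t_0-1)-(n+1)\ \ge\ 2.$$
So $|I_{t_0}-I_{R+1}|\lesssim\delta^2$. Together with (8), this gives $I_{R+1}\gtrsim\delta$.

On the other hand, distinct flags of $Q$ have $|D|\ge\delta^R$. By the rapid decay of $\chi$, such pairs contribute $O(\delta^2)$ to $I_{R+1}$. The event $\omega=\omega'$ contributes $O(\delta^{-(R+1)}/|Q|)$. Since $|Q|\approx\delta^{f(i,j)-\alpha J}$, this is $\lesssim\delta^2$ by (4). Therefore $I_{R+1}\lesssim\delta^2$, a contradiction. ∎

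### A.4 Proof of Theorem 5

For (a), apply Theorems 3 and 4 with $m=n$. Take $\varepsilon=K^{-1/(d+1)}$ for the lower bound and $\varepsilon=3K^{-1/(d+1)}$ for the upper bound. If the latter exceeds one, the trivial bound $HK$ suffices.

For (b), take $\varepsilon=K^{-2/(d+4)}$. Then $N_{n,1}(\varepsilon)=K^{d/(d+4)+o(1)}$, and both sides of Theorem 3 equal $K^{(d+2)/(d+4)+o(1)}$.

For (c), we use a spherical code, as in lower bounds for ReLU bandits (Dong et al., 2021). Two uniform vectors in $\{\pm n^{-1/2}\}^n$ have inner product above $1/2$ with probability at most $e^{-n/8}$. So there are $N=2^\ell$ unit vectors $p_i$ with pairwise inner products at most $1/2$. With $U_i=\mathrm{span}(p_i)$, they form a $\frac12$-isolated configuration.

In the game of Section A.1, replace the first move by a binary tree of depth $\ell$. Winning now yields $H-\ell-1\ge H/2$, and $\Delta=1/16$ when $K\le N$. The regret is at least $(H/2)\Delta K/4=HK/128$. ∎

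### A.5 Proof of Theorem 6

Write $z_h^k=(s_h^k,a_h^k,b_h^k)$. We use the following guarantee for variance-weighted value-targeted regression. It combines the confidence-set lemma of Chen et al. (2022, Section 5) with the potential estimates in their Appendix C; see also Zhou et al. (2021). Those arguments do not depend on how the actions or the target functions are selected.

*Let $V_{k,h+1}:\mathcal S\to[0,H]$ be chosen before episode $k$. From past data and $V_{k,h+1}$, the estimator returns functions $F_{k,h}$ and $\Gamma_{k,h}$. With probability at least $1-1/T$, we have $|F_{k,h}-\mathbb P_hV_{k,h+1}|\le\Gamma_{k,h}$ everywhere for all $k$ and $h$, and*
$$W\le\tilde O\Big(d\sqrt H\,\sqrt{\Sigma+H^2T/d+d^{3/2}H^{5/2}\sqrt T}\Big).\tag{11}$$
*Here $W=\sum_{k,h}c_h^k$ with $c_h^k=\min\{H,\Gamma_{k,h}(z_h^k)\}$, and $\Sigma=\sum_{k,h}[\mathbb V_hV_{k,h+1}](z_h^k)$.*

Set $V_{k,H+1}=0$. Let $Q_{k,h}$ be $r_h+F_{k,h}+\Gamma_{k,h}$ clipped to $[0,H]$. The learner plays a maximin strategy of the matrix $Q_{k,h}(s,\cdot,\cdot)$, and $V_{k,h}(s)$ is the value of this matrix. On the event above, induction gives $V_{k,h}\ge V_h^*$, and
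$$Q_{k,h}(z_h^k)\le r_h(z_h^k)+[\mathbb P_hV_{k,h+1}](z_h^k)+2c_h^k.\tag{12}$$

Whatever the opponent does, the conditional mean of $Q_{k,h}(z_h^k)$ given the history up to $s_h^k$ is at least $V_{k,h}(s_h^k)$. Summing (12) and applying Azuma's inequality bounds the realized regret by $2W+\tilde O(H\sqrt T)$.

It remains to bound $\Sigma$ without reference to the opponent's policy. Since $V_{k,h}\ge0$, Jensen's inequality shows that the conditional mean of $Q_{k,h}^2(z_h^k)$ is at least $V_{k,h}^2(s_h^k)$. By (12),
$$[\mathbb V_hV_{k,h+1}](z_h^k)\le[\mathbb P_hV_{k,h+1}^2](z_h^k)-Q_{k,h}^2(z_h^k)+2H(1+2c_h^k).$$
By Azuma's inequality, the first two terms on the right sum to at most
$$\sum_{k,h}\big[V_{k,h+1}^2(s_{h+1}^k)-V_{k,h}^2(s_h^k)\big]+\tilde O(H^2\sqrt T).$$
The telescoping sum is nonpositive, so $\Sigma\le2HT+4HW+\tilde O(H^2\sqrt T)$.

Substituting into (11) and solving for $W$ gives
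$$W\le\tilde O\big(\sqrt{d^2H^2+dH^3}\sqrt T+d^{5/2}H^{5/2}\big).$$
Finally, $d^{5/2}H^{5/2}\le d^2H^3+d^3H^2$. The failure events have total probability $O(1/T)$, so they add $O(1)$ to the expected regret. ∎

## Appendix B. Proof of Lemmas in Appendix A

### B.1 Proof of Lemma 9

Condition on the history up to $s_1^k$, and draw $l$ independent copies of $(\theta^k,s_h^k)$. Call a copy $(\theta,s)$ *lonely* if no other sampled model agrees with $\theta$ at $(h,s)$.

The pairs $(\theta_h,U_h(\theta,s))$ of the lonely copies form an $\varepsilon$-isolated configuration, so there are at most $N$ of them. Each sampled model has law $q^k$. Taking expectations gives
$$l\,\mathbb E(1-w_h^k)^{l-1}\le N.$$
For $w\in(0,1]$, we have $(1-w)^{1/\gamma}\le1/(1+w/\gamma)$. Hence
$$\frac1{w+\gamma}\le\frac{1-(1-w)^{1/\gamma}}{w}=\sum_{l=1}^{1/\gamma}(1-w)^{l-1}.$$
It follows that $\mathbb E[1/(w_h^k+\gamma)]\le\sum_{l\le1/\gamma}N/l\le\bar N$. ∎

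### B.2 Proof of Lemma 10

Give each element the vector $(k_1,\dots,k_L)$ such that its cell in partition $l$ has size in $[2^{k_l},2^{k_l+1})$. Keep the elements with the most common vector. At least $|X|/\Lambda$ elements remain, and they meet at most $|X|2^{-k_l}$ cells of partition $l$.

Now repeatedly delete any nonempty cell, of any partition $l$, that has fewer than $2^{k_l}/(2L\Lambda)$ remaining elements. Each cell is deleted at most once, so at most $|X|/(2\Lambda)$ elements are lost. The surviving cells of partition $l$ have sizes between $2^{k_l}/(2L\Lambda)$ and $2^{k_l+1}$. ∎

### B.3 Proof of Lemma 11

Let $\psi(v)=\int\mu(\tau)e^{\mathrm i\tau v}d\tau$. Fix a real Schwartz function $\Psi$ on $\mathbb R^{n-1}$ with compact Fourier support and with $\Psi\ge1$ on the range of $x$. Define
$$G(x',y')=\Psi(x')\,\mathbb E_\omega\,\psi(y'-\xi\cdot x'-z).$$
The square of the quantity to be bounded is at most $\mathbb E_{\omega'}|G(x',y')|^2$.

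The Fourier transform of $G$ is supported in a ball of radius $O(1/w)$. So $G=G*\Phi_w$, where $\Phi_w=w^{-n}\Phi(\cdot/w)$ for a fixed Schwartz function $\Phi$. By Cauchy–Schwarz, $|G|^2\le O(1)\,|G|^2*|\Phi_w|$. Summing over cubes of side $w$ gives
$$\mathbb E_{\omega'}|G|^2=O\big(w^{-n}a(w)\,\|G\|_{L^2}^2\big).$$

Let $\omega_1,\omega_2$ be independent copies of $\omega$. Plancherel's theorem in $y'$ gives
$$\|G\|_{L^2}^2=2\pi\,\mathbb E\int|\mu(\tau)|^2\,\widehat{\Psi^2}\big(\tau(\xi_1-\xi_2)\big)\,e^{-\mathrm i\tau(z_1-z_2)}\,d\tau,$$
where $\widehat{\Psi^2}(\zeta)=\int\Psi^2(x)e^{-\mathrm i\zeta\cdot x}dx$.

The function $\widehat{\Psi^2}$ has compact support, and $|\tau|\ge1/(2w)$ on the support of $\mu$. So the integral vanishes unless $\xi_1-\xi_2=O(w)$. In that case, the trivial bound and two integrations by parts show that it is
$$O\big(A^2w^{-1}(1+|z_1-z_2|/w)^{-2}\big).$$
Summing over cubes of side $w$ gives $\|G\|_{L^2}^2=O(A^2w^{-1}b(w))$. Combining the two estimates proves the lemma. ∎
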